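# A Dichotomy for Tutte Polynomials of Block-Structured Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Tutte polynomial of *block-structured* graphs, in which the vertices are divided into blocks and a symmetric 0/1 matrix, the *pattern*, says which blocks are joined. These graphs arise in lifted inference with graph axioms, and their Tutte polynomials are known to be computable in polynomial time when the number of blocks is fixed. We classify every class of patterns, with block sizes unrestricted. If the connected components of the patterns have boundedly many distinct rows, the problem is solvable in polynomial time. Otherwise even the reliability polynomial is #P-hard, under polynomial-time Turing reductions that in one case use polynomial advice. In particular, both polynomials are #P-hard, without advice, on threshold graphs, chain graphs, layered graphs and complete multipartite graphs. We also compute the Tutte polynomial in time $2^{O(n^{k/(k+1)})}$ from a decomposition of fixed module-width $k$, and show that the exponent $k/(k+1)$ is optimal under #ETH.

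*Keywords:* lifted inference, Tutte polynomial, network reliability, threshold graphs, dichotomy

## 1. Introduction

Algorithms for weighted first-order model counting (WFOMC) in two-variable logic sort the domain elements into *cells* and treat the elements of a cell as interchangeable. An axiom on a binary relation then becomes a counting problem on a graph with one block of vertices per cell. For the tree axiom, van Bremen and Kuželka [1] solved this problem with Kirchhoff's theorem. They noted that other axioms call for other values of the Tutte polynomial, and asked whether block structure makes that polynomial tractable. They also asked how to cope with large numbers of cell configurations.

Kuang, Kuželka, Wang and Wang [2] answered the first question positively for a fixed number of blocks. The degree of their polynomial bound grows with that number. It is natural to expect that many blocks are harmless if they interact in a simple way, for instance along a path, in a tree, or according to a ranking.

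In this paper we show that no such restriction helps. Take any class of patterns and allow arbitrary block sizes. One can always merge indistinguishable blocks and treat connected components separately. If this leaves boundedly many blocks, the Tutte polynomial is computable in polynomial time. **In every other case it is #P-hard** (Theorem 3). Hardness already holds for the restriction to any one curve $(x-1)(y-1)=q$, where $q$ is rational and not a positive integer. For $q=0$ we mean the line $x=1$, which gives the reliability polynomial. The reduction uses advice only for classes with long induced paths that mix clique blocks and independent blocks.

The hard cases include threshold graphs, chain graphs, and graphs made of fully connected consecutive layers. The usual hardness proofs for the Tutte polynomial replace edges by paths or parallel bundles, which destroys block structure. Our reductions can only change the sizes of blocks. The main step shows that block sizes alone can simulate edge weights, by counting modulo many primes.

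We then determine how fast the polynomial can be computed on graphs that are built from blocks recursively. Given a decomposition of fixed module-width $k$, time $2^{O(n^{k/(k+1)})}$ suffices, and under #ETH the exponent cannot be lowered (Theorem 4).

## 2. Related Work

The cell decomposition for two-variable logic is described in [3], and the structure of the cell graph is exploited in [4]. After the tree axiom [1], the connectivity and forest axioms were shown to be domain-liftable in [5]. The connection with graph polynomials was developed in [2], and the tractable half of our dichotomy is essentially the result of that paper. Without graph axioms, binary evidence is tractable when it has bounded Boolean rank [6] or bounded treewidth [7].

On general graphs, evaluating the Tutte polynomial is #P-hard at almost every point [8], and exponential lower bounds hold under #ETH [9]. The polynomial is tractable for bounded treewidth [10, 11]. Giménez, Hliněný and Noy [12] compute it in time $\exp O(n^{2/3})$ on cographs and $\exp O(n^{1-1/(k+2)})$ for clique-width $k$. The chromatic polynomial is tractable for bounded clique-width [13], and the survey [14] lists the corresponding question for the Tutte polynomial as open. Theorem 3 shows hardness on very small subclasses of bounded clique-width, and Theorem 4 improves both bounds of [12].

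Several of our ingredients are borrowed. Cancellation by automorphisms of prime order is standard in modular counting [15]. The real and dummy items of Section 4.3 follow the reduction to 4-Partition of Garey and Johnson [16]. The appendix uses Beneš routing [17], Behrend's convexity idea [18] and Curticapean's block interpolation [19].

## 3. Background

### 3.1. The Tutte Polynomial

Graphs are finite, simple and nonempty, and are given by adjacency matrices. For $G=(V,E)$ with $n$ vertices and $A\subseteq E$, let $\mathrm{cc}(A)$ be the number of components of $(V,A)$. The Tutte polynomial is

$$T_G(x,y)=\sum_{A\subseteq E}(x-1)^{\mathrm{cc}(A)-\mathrm{cc}(E)}(y-1)^{\mathrm{cc}(A)+|A|-n}.$$

We use the equivalent form

$$Z_G(q,y)=\sum_{A\subseteq E}q^{\mathrm{cc}(A)-1}(y-1)^{|A|}=q^{\mathrm{cc}(E)-1}(y-1)^{n-\mathrm{cc}(E)}\,T_G\Big(1+\frac q{y-1},\,y\Big). \tag{1}$$

The polynomial $Z_G(0,y)$ counts connected spanning subgraphs by their number of edges. It therefore carries the same information as the *reliability polynomial*, the probability that $G$ stays connected when its edges fail independently with a common probability.

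A *typing* of $G$ is a map $\tau:V\to[t]$. We take one variable $y_{ab}=y_{ba}$ for each unordered pair of types and define the *typed polynomial*

$$\hat Z_G=\sum_{A\subseteq E}q^{\mathrm{cc}(A)-1}\prod_{uv\in A}\big(y_{\tau(u)\tau(v)}-1\big).$$

Given a partition $\pi$ of $V$, call an edge *internal* if its ends lie in one class. Let $e_{ab}(\pi)$ count the internal edges with end types $a,b$, and write $Y^{e(\pi)}=\prod_{a\le b}y_{ab}^{e_{ab}(\pi)}$.

For a positive integer $q$, the Fortuin–Kasteleyn identity [20] says that $q\hat Z_G$ is the sum of $Y^{e(\pi)}$ over all colourings $V\to[q]$, where $\pi$ is the partition into colour classes. Grouping the colourings by $\pi$ gives

$$\hat Z_G=\sum_\pi g_{|\pi|}\,Y^{e(\pi)},\qquad g_\ell=(q-1)(q-2)\cdots(q-\ell+1). \tag{2}$$

Both sides are polynomials in $q$, so (2) holds for all $q$. If $q$ is not a positive integer, then every $g_\ell$ is nonzero.

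### 3.2. Block Structure

**Definition 1.** A *pattern* $H$ is a symmetric 0/1 matrix, viewed as a graph that may have loops. A graph $G$ is a *blow-up* of $H$ if there is a map $h:V(G)\to V(H)$ such that distinct vertices $u,v$ are adjacent exactly when $H_{h(u)h(v)}=1$. We say that $v$ is *placed on* $h(v)$. For a class $\mathcal H$ of patterns, $\mathcal B(\mathcal H)$ is the class of all their blow-ups.

The block $h^{-1}(i)$ may be empty. It is a clique if $i$ has a loop, and an independent set otherwise. Loops are ignored when we speak of induced paths in a pattern.

**Definition 2.** A class $\mathcal H$ is *bounded* if there is a $k$ such that every connected component of every pattern in $\mathcal H$ has at most $k$ distinct rows.

### 3.3. Two Known Results

Write $\mathrm{pm}(\Gamma)$ for the number of perfect matchings of $\Gamma$. The hypothesis #ETH states that, for some $c>0$, no deterministic algorithm counts the models of $n$-variable 3-CNF formulas in time $2^{cn}$.

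**Theorem 1** ([21]; [9, Theorem 1.3(ii)]). *Computing $\mathrm{pm}(\Gamma)$ for bipartite graphs $\Gamma$ is #P-hard. Under #ETH it cannot be done in time $2^{o(m/\log m)}$, where $m$ is the number of edges.*

We may assume that $\Gamma$ has equal sides and no isolated vertex, since otherwise $\mathrm{pm}(\Gamma)=0$.

**Theorem 2** ([22, 23]). *For every $N$, each 0/1 matrix with sufficiently many distinct rows has, after permuting rows and columns, one of three $N\times N$ submatrices: the one with ones exactly where $i=j$, exactly where $i\ne j$, or exactly where $i\le j$.*

## 4. Approach

Throughout this section $q$ is a fixed rational number. We first show that changing block sizes gives access to the typed polynomial (Lemma 1). The typed polynomial in turn lets us impose quadratic conditions on the partitions in (2) (Lemma 2). We then encode perfect matchings by partitions (Lemma 3) and enforce the encoding in each of four bipartite shapes (Lemma 4). Finally, every unbounded class contains one of these shapes (Lemma 5).

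### 4.1. Edge Weights from Block Sizes

**Lemma 1.** *Fix $t$. Given a pattern $H$, a blow-up $G$ of $H$ with its map $h$, and a typing $\tau:V(G)\to[t]$, we can compute $\hat Z_G$ in polynomial time with an oracle that returns the polynomial $Z_{G'}(q,y)$ for blow-ups $G'$ of $H$.*

*Proof.* We may assume that $G$ has $n\ge2$ vertices. Let $p>n^2$ be a prime that does not divide the denominator of $q$ nor, if $q\neq0$, its numerator. Replace each vertex $v$ by a set $V_v$ of

$$w_v=p^{2^{\tau(v)}}$$

vertices, all placed on $h(v)$. This gives a blow-up $G'$ of $H$. Let $i_v$ be the number of edges inside $V_v$, and let $i=\sum_v i_v$. We claim that, coefficientwise,

$$Z_{G'}(q,y)\equiv y^{i}\sum_{A\subseteq E(G)}q^{\mathrm{cc}(A)-1}\prod_{uv\in A}\big(y^{w_uw_v}-1\big)\pmod p. \tag{3}$$

Call an edge of $G'$ a *cross edge* if it joins two different sets $V_v$. For a set $B$ of cross edges, let $f(B)$ be the total contribution to $Z_{G'}$ of the edge sets whose cross edges are exactly $B$.

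The $p$-group $\prod_v\mathbb Z/w_v\mathbb Z$ acts on $G'$ by rotating each $V_v$ separately. The function $f$ is constant on orbits, and every orbit with more than one element has size divisible by $p$. Hence only the fixed sets $B$ matter. The group is transitive on each $V_u\times V_v$ with $u\ne v$, so the fixed sets are

$$B_A=\bigcup_{uv\in A}V_u\times V_v,\qquad A\subseteq E(G).$$

We check that $f(B_A)$ is congruent to the term of $A$ in (3).

- Each $uv\in A$ contributes $(y-1)^{w_uw_v}\equiv y^{w_uw_v}-1$.
- If $v$ meets an edge of $A$, then $V_v$ lies in one component of $B_A$. The edges inside $V_v$ do not affect connectivity, and summing over them gives $y^{i_v}$. This settles the case where $A$ leaves no vertex isolated.
- If $A$ leaves a vertex isolated and $q=0$, both terms vanish, because $n\ge2$.
- If $q\ne0$, each isolated vertex $v$ contributes the factor $qZ_{G'[V_v]}(q,y)$ to $qf(B_A)$. Replace $q$ by a positive integer congruent to it. The factor is then a sum over colourings of $V_v$, and rotation fixes only the constant colourings. So the factor is congruent to $qy^{i_v}$, as required. We may divide by $q$ modulo $p$.

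This proves (3). Its right side is $y^i$ times the result of substituting

$$y_{ab}=y^{p^{2^a+2^b}}$$

in $\hat Z_G$. The numbers $2^a+2^b$ are distinct for distinct unordered pairs, and $\hat Z_G$ has degree less than $p$ in each variable. Writing exponents in base $p$ therefore recovers every coefficient of $\hat Z_G$ modulo $p$.

After multiplication by the $n$th power of the denominator of $q$, these coefficients are integers of $O(n^2)$ bits. We recover them by Chinese remaindering from the first $O(n^2)$ admissible primes. These primes are polynomially bounded and $t$ is fixed, so every $G'$ has polynomial size. ∎

### 4.2. Probes

Let $G$ be a typed graph with vertex set $U\cup W_1\cup\dots\cup W_s$. Here the union is disjoint, $U\neq\emptyset$, and each $W_j$ consists of all vertices of one type. We call the vertices of the $W_j$ *probes*.

Each $W_j$ comes with a map $\lambda_j$ from types to $\{-2,\dots,2\}$. For $w\in W_j$, a set $C\subseteq U$ and a partition $\pi$ of $U$, put

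$$f_w(C)=\sum_{v\in C\cap N(w)}\lambda_j(\tau(v)),\qquad X_j(\pi)=\sum_{w\in W_j}\sum_{C\in\pi}f_w(C)^2.$$

We require that $f_w(U)$ has the same nonzero value $F_j$ for all $w\in W_j$. The *statistics* of $\pi$ are the numbers $X_j(\pi)$ and the numbers $e_{ab}(\pi)$ in $G[U]$.

**Lemma 2.** *Fix the number of types. For each value of the statistics, consider the sum of $g_{|\pi|}$ over the partitions of $U$ with that value. All these sums can be computed in polynomial time, given the typed polynomials of graphs obtained from $G$ by replacing each probe with polynomially many (possibly zero) nonadjacent copies.*

*Proof.* Replace each probe in $W_j$ by $r_j$ copies. In the typed polynomial, set the variables between probe types to 1. Set the variable between the type of $W_j$ and a type $a$ of $U$ to the formal series $\exp(\lambda_j(a)z_j)$. The result is

$$\sum_{\pi}g_{|\pi|}Y^{e(\pi)}\prod_j\prod_{w\in W_j}P_w^{\,r_j},\qquad P_w=q+\sum_{C\in\pi}\big(e^{z_jf_w(C)}-1\big), \tag{4}$$

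where $\pi$ ranges over the partitions of $U$. Indeed, for a positive integer $q$, each copy of a probe independently takes the colour of a class $C$ or one of the $q-|\pi|$ other colours. The identity extends to all $q$ because both sides are polynomials in $q$.

We have $P_w=q+F_jz_j+\frac12z_j^2\sum_Cf_w(C)^2+O(z_j^3)$. Hence

$$R_j:=\prod_{w\in W_j}\frac{P_w}{q+F_jz_j}=1+\rho_jX_j(\pi)\,z_j^{\delta}+O(z_j^{\delta+1}),$$

where $(\delta,\rho_j)=(2,\frac1{2q})$ if $q\ne0$, and $(\delta,\rho_j)=(1,\frac1{2F_j})$ if $q=0$.

Dividing (4) by a known polynomial gives $\sum_\pi g_{|\pi|}Y^{e(\pi)}\prod_jR_j^{r_j}$. By the binomial theorem we obtain the same sum with $\prod_j(R_j-1)^{d_j}$ in place of the last product. Its coefficient of $\prod_jz_j^{\delta d_j}$ is

$$\prod_j\rho_j^{d_j}\cdot\sum_\pi g_{|\pi|}Y^{e(\pi)}\prod_jX_j(\pi)^{d_j}.$$

Each $X_j$ is an integer between $0$ and $4n^3$, where $n=|V(G)|$. Taking all $d_j\le4n^3$ and applying Lagrange interpolation separates the values of $(X_1,\dots,X_s)$. The monomials in $Y$ separate the remaining statistics. The number of variables is fixed and all series are needed only to polynomial order, so the computation takes polynomial time. ∎

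For $S\subseteq U$, let $[S]=(|S\cap C|)_{C\in\pi}$ be its *count vector*.

**Remark 1.** Suppose $S\ne\emptyset$ consists of all neighbours in $U$ of a vertex $w$ that have certain types. Make $w$ the only probe of its type, with $\lambda$ the indicator of those types. Its statistic is then $\|[S]\|^2$. For disjoint sets $S,S'$ of this form, probes for $S$, $S'$ and $S\cup S'$ determine $\langle[S],[S']\rangle$. We can thus test a linear equation between such count vectors, by testing whether the difference of its two sides has norm zero.

### 4.3. Perfect Matchings as Partitions

Let $\Gamma$ be a bipartite graph with $m$ edges, with the vertices of each side numbered $1,\dots,\nu$. We create $m$ *items* of each of three *kinds*.

1. Each left vertex $u$ has one *real* item of size $3u+1$ and $\deg(u)-1$ *dummy* items of size $3u$.
2. Each right vertex $v$ has one real item of size $3(\nu+1)v$ and $\deg(v)-1$ dummy items of size $3(\nu+1)v+1$.
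3. Each edge $uv$ has one item of size $3u+3(\nu+1)v+1$.

An item of size $a$ is a set consisting of one *marker* and $a$ *tokens*. List the items as $I_1,\dots,I_L$, where $L=3m$, and call their disjoint union the *core*. Let $M_\kappa$ and $S_\kappa$ be the sets of markers and tokens of kind $\kappa$. These six sets are the *sorts*.

A partition of the core is *valid* if every item lies within one class and

$$\|[M_1]\|^2=m,\qquad [M_1]=[M_2]=[M_3],\qquad [S_1]+[S_2]=[S_3]. \tag{5}$$

**Lemma 3.** *Every valid partition has $m$ classes, each consisting of one item of each kind. The number of valid partitions is $\mathrm{pm}(\Gamma)\prod_{w\in V(\Gamma)}(\deg(w)-1)!$.*

*Proof.* The first equation in (5) puts the $m$ markers of kind 1 in distinct classes. The second then gives the first claim.

The third equation says that in each class the first two sizes add up to the third. Modulo 3, this forces the first two items to be both real or both dummy. Comparing the remaining digits in base $\nu+1$ shows that they belong to the two ends of the edge that owns the third item. Conversely, all such triples have the right sum.

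So the edges that receive real items form a perfect matching. Given the matching, the dummies of each vertex $w$ can be assigned to its other edges in $(\deg(w)-1)!$ ways. ∎

### 4.4. Four Shapes

**Definition 3.** A *shape of order $N$* is one of the following bipartite graphs, with *rows* $r_0,\dots,r_N$ and *columns* $c_0,\dots,c_N$.

| Shape | $r_i$ is adjacent to $c_j$ when |
|---|---|
| spider | $i=j$; one extra column $c_*$ is adjacent to all rows |
| crown | $i\ne j$ |
| half graph | $i\le j$ |
| path | $j\in\{i-1,i\}$ |

**Lemma 4.** *Suppose $q$ is not a positive integer, and fix one of the four shapes. We can compute $\mathrm{pm}(\Gamma)$ in polynomial time from typed polynomials of blow-ups of that shape of order $L+1$. The number of types is bounded by an absolute constant, and no type is used on both rows and columns.*

*Proof.* In each case we place $I_i$ on $r_i$ for $1\le i\le L$, and add auxiliary vertices and probes. The set $U$ consists of the core and the auxiliary vertices. We give *tests*, meaning conditions on the statistics, with two properties:

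(a) a partition of $U$ that passes the tests restricts to a valid partition of the core and has $m$ classes;

(b) every valid partition has the same number $\mu>0$ of extensions that pass, and $\mu$ is computable in polynomial time.

Lemma 2 then yields $g_m\,\mu$ times the number of valid partitions. Since $g_m\ne0$, Lemma 3 gives $\mathrm{pm}(\Gamma)$. Copying probes keeps the graph a blow-up of the shape. Except in the path case, the types on $U$ are the six sorts and the named auxiliary sets.

*Spider.* Place a vertex $b_i$ on $c_i$ for $1\le i\le L$, and let $B$ be the set of these vertices. Test that all edges between $B$ and the core are internal. This says that each $I_i\cup\{b_i\}$ lies in one class. Probes on $c_*$ test (5), by Remark 1. Here $\mu=1$.

*Common part for the crown and the half graph.* Place a set $D$ of $m$ vertices on $r_0$. Place $b_i$ on $c_i$ for $1\le i\le L$, and let $B_\kappa$ consist of those $b_i$ for which $I_i$ has kind $\kappa$.

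Probes on $c_{L+1}$ are adjacent to $D$ and to the whole core. With them we test (5) and

$$[D]=[M_1],\qquad\langle[S_\kappa],[M_\kappa]\rangle=|S_\kappa|\quad(\kappa=1,2,3).$$

The last equations say that every token shares its class with a marker.

With probes on $r_0$ we test $\|[B_\kappa]\|^2=m$. The sets $D$ and $B_\kappa$ are completely joined, so $\langle[D],[B_\kappa]\rangle$ is an edge statistic, and we test that it equals $m$. Both vectors are 0/1 vectors with $m$ ones, so this means $[B_\kappa]=[D]$.

After these tests there are exactly $m$ classes. Each contains one vertex of $D$, one of each $M_\kappa$ and one of each $B_\kappa$. It remains to keep each item together.

*Crown.* For each $\kappa$, test that no edge between $M_\kappa\cup S_\kappa$ and $B_\kappa$ is internal. A vertex of an item $I_i$ of kind $\kappa$ shares its class with exactly one $b_j\in B_\kappa$, and is adjacent to it unless $j=i$. So the test holds exactly when every $I_i\cup\{b_i\}$ lies in one class. Only the distribution of $D$ is free, and $\mu=m!$.

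*Half graph.* Place further vertices $b'_i$ on $c_{i-1}$ for $1\le i\le L$. They form sets $B'_\kappa$, which undergo the same common tests as $B_\kappa$. Each $v\in I_i$ of kind $\kappa$ now shares its class with exactly one $b_{j(v)}\in B_\kappa$ and exactly one $b'_{j'(v)}\in B'_\kappa$.

Test that $M_\kappa\cup S_\kappa$ has $|M_\kappa\cup S_\kappa|$ internal edges to $B_\kappa$ and none to $B'_\kappa$. This says that

$$j'(v)\le i\le j(v)\qquad\text{for all } i \text{ and all } v\in I_i. \tag{6}$$

On the markers of kind $\kappa$, both $j$ and $j'$ define permutations of the indices of that kind. By (6), both permutations are the identity. So the marker of $I_l$ lies with $b_l$ and $b'_l$. If a token of $I_i$ lies with the marker of an item $I_l$ of the same kind, then (6) gives $l\le i\le l$. Hence the tests hold exactly when every $I_i\cup\{b_i,b'_i\}$ lies in one class. Again $\mu=m!$.

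*Path.* No column is adjacent to the whole core, so we pass the count vectors along the path. For $1\le i\le L+1$, place on $r_i$ a fresh copy $D_i$ of $I_1\cup\dots\cup I_{i-1}$, whose vertices inherit their sorts. For $1\le i\le L$, place on $c_i$ a vertex $b_i$ and one probe $w_{i,\sigma}$ for each sort $\sigma$.

The type of each of these vertices, and of each core vertex, records its role (item, copy, $b$, or probe), its sort if it has one, and the parity of $i$. The column $c_i$ is adjacent only to $r_i$ and $r_{i+1}$, and types distinguish the two.

Test that all edges between $b$-vertices and item vertices of the same parity are internal. This says that each $I_i\cup\{b_i\}$ lies in one class.

Let a superscript $\sigma$ select the vertices of sort $\sigma$, and let $x_i$ be the marker of $I_i$. Choose $\lambda$ so that the probe $w=w_{i,\sigma}$ has

$$f_w(C)=2\Big(|C\cap D_{i+1}^\sigma|-|C\cap(D_i\cup I_i)^\sigma|\Big)+|C\cap\{x_i\}|.$$

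The coefficients depend only on types, and $f_w(U)=1$, as Lemma 2 requires. The value of $f_w$ on the class of $x_i$ is odd. Hence $\sum_Cf_w(C)^2\ge1$, and equality holds exactly when $f_w$ is $0$ on all other classes and $1$ on this one. That is, equality holds exactly when

$$[D_{i+1}^\sigma]=[(D_i\cup I_i)^\sigma]. \tag{7}$$

For each of these twelve probe types, test that its statistic equals its number of probes. This enforces (7) for all $i$ and $\sigma$. By induction, $D_{L+1}$ then has the same six count vectors as the core, so further probes on $c_{L+1}$ can test (5). By (7) the copies create no new classes, which gives (a).

For (b), fix a valid partition. The number of ways to distribute $D_{i+1}^\sigma$ is the multinomial coefficient of the vector $[(I_1\cup\dots\cup I_i)^\sigma]$. The sort $\sigma$ occurs only in items of one kind, and these lie in distinct classes. Therefore

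$$\mu=\prod_{i=1}^L\prod_\sigma\frac{|D_{i+1}^\sigma|!}{\prod_{l\le i}|I_l^\sigma|!},$$

which does not depend on the valid partition. ∎

### 4.5. The Dichotomy

A *completion* of a shape is a pattern on the same vertex set that agrees with the shape on all row–column pairs. Its row–row and column–column entries, including loops, are arbitrary. A completion $H^*$ is *available* in $\mathcal H$ if there are $H\in\mathcal H$ and a map $\varphi$, not necessarily injective, with $H^*_{ab}=H_{\varphi(a)\varphi(b)}$ for all $a,b$. Every blow-up of $H^*$ then lies in $\mathcal B(\mathcal H)$.

**Lemma 5.** *If $\mathcal H$ is unbounded, then one of the four shapes has an available completion $H^*_N$ of every order $N$. These completions can be chosen to be computable in time polynomial in $N$ if the induced paths in $\mathcal H$ have bounded length, or if no pattern has a loop, or if every vertex of every pattern has a loop.*

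*Proof.* Suppose first that $\mathcal H$ has arbitrarily long induced paths. Naming the vertices of such a path $r_0,c_0,r_1,c_1,\dots$ gives a completion of the path shape. It is determined by the positions of the loops, so it is explicit in the two cases where these are known.

Now suppose that induced paths have bounded length. Take a connected component with many distinct rows, and keep one vertex from each class of equal rows. By symmetry only duplicate columns are deleted, so the remaining rows stay distinct. Sending each vertex to its representative preserves all matrix entries, so the reduced pattern stays connected.

These reduced patterns are arbitrarily large and have bounded diameter, since shortest paths are induced. They therefore contain vertices $z$ of arbitrarily large degree. Apply Theorem 2 to the rows indexed by the neighbours of $z$. The three outcomes give a completion of a spider (with $c_*$ mapped to $z$), of a crown, or of a half graph. One outcome occurs with arbitrarily large orders.

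Each of these three shapes is preserved by passing to a subset of the indices. Colour each pair $i<j$ by the entries of the completion at

$$(r_i,r_j),\quad(c_i,c_j),\quad(r_i,r_i),\quad(c_i,c_i),$$

and, for the spider, also at $(c_*,c_i)$ and $(c_*,c_*)$. By Ramsey's theorem, some fixed colour has arbitrarily large monochromatic index sets. After dropping the last index of such a set, the completion on it is determined by its order and that colour. It can therefore be written down in polynomial time. ∎

**Theorem 3.** *Let $\mathcal H$ be any class of patterns.*

1. *If $\mathcal H$ is bounded, then $T_G$ is computable in polynomial time for $G\in\mathcal B(\mathcal H)$.*
2. *If $\mathcal H$ is unbounded and $q$ is a fixed rational number that is not a positive integer, then computing the univariate polynomial $Z_G(q,y)$ for $G\in\mathcal B(\mathcal H)$ is #P-hard under polynomial-time Turing reductions with polynomial advice. Hence so are the Tutte polynomial and the reliability polynomial.*

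*In (2), no advice is needed if the induced paths in $\mathcal H$ have bounded length, or if no pattern has a loop, or if every vertex of every pattern has a loop.*

*Proof.* Part (1) follows from [2], and we include a short argument. The Tutte polynomial is multiplicative over components, so let $G$ be connected. Call $u,v$ twins if $N(u)\setminus\{v\}=N(v)\setminus\{u\}$. This is an equivalence relation, and vertices placed on equal rows are twins. So there are at most $k$ twin classes, say of sizes $n_1,\dots,n_k$.

Let $e(a)$ be the number of edges spanned by a set with $a_i$ vertices from the $i$th class. For a positive integer $Q$, the sum over colourings gives

$$Q\,Z_G(Q,y)=\Big(\prod_in_i!\Big)\,\big[z_1^{n_1}\cdots z_k^{n_k}\big]\Big(\sum_{0\le a_i\le n_i}y^{e(a)}\prod_i\frac{z_i^{a_i}}{a_i!}\Big)^{Q}.$$

This is computable in time $n^{O(k)}$ for each $Q\le n$. Interpolation in $Q$ gives $Z_G$, and (1) gives $T_G$.

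For part (2), take the shape supplied by Lemma 5. Given $\Gamma$, obtain the completion $H^*_{L+1}$, either by computing it or as advice that depends only on the number of edges of $\Gamma$. Lemma 4 reduces $\mathrm{pm}(\Gamma)$ to typed polynomials of blow-ups $G_0$ of the shape.

The same placement of vertices defines a blow-up $G$ of $H^*_{L+1}$. It differs from $G_0$ only by extra row–row and column–column edges. No type occurs on both sides, so setting the corresponding variables to 1 turns $\hat Z_G$ into $\hat Z_{G_0}$. Lemma 1 computes $\hat Z_G$ from $Z_{G'}(q,y)$ for blow-ups $G'$ of $H^*_{L+1}$, and these lie in $\mathcal B(\mathcal H)$. Theorem 1 completes the proof. ∎

In particular, unless $\#\mathsf P\subseteq\mathsf{FP}/\mathrm{poly}$, the Tutte polynomial is tractable on $\mathcal B(\mathcal H)$ if and only if $\mathcal H$ is bounded.

## 5. Applications

### 5.1. Graph Classes

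In a *threshold graph*, each vertex has a real score, and two vertices are adjacent when their scores sum to more than a common threshold. A *chain graph* is a bipartite graph in which the neighbourhoods on one side are nested. A *layered graph* is a sequence of independent sets, with all edges between consecutive sets and no others.

**Corollary 1.** *The Tutte polynomial and the reliability polynomial are #P-hard under polynomial-time Turing reductions on each of the following classes: threshold graphs, chain graphs, layered graphs, and complete multipartite graphs.*

*Proof.* For threshold graphs, use the patterns on $[N]$ with $H_{ij}=1$ exactly when $i+j>N$. They are connected, have $N$ distinct rows, and have no induced path on four vertices. For the other classes, use the loopless half graphs, paths and complete graphs. All four classes of patterns are unbounded and need no advice. ∎

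**Corollary 2.** *Let $\mathcal C$ be a graph class closed under deleting a vertex and under adding a nonadjacent twin of a vertex. If the connected graphs in $\mathcal C$ have boundedly many twin classes of nonadjacent vertices (that is, boundedly many distinct neighbourhoods), the Tutte polynomial is computable on $\mathcal C$ in polynomial time. Otherwise it is #P-hard. The same holds with adjacent twins and closed neighbourhoods.*

*Proof.* Regard the members of $\mathcal C$ as patterns, with no loops in the first case and all loops in the second. Their blow-ups are exactly the graphs of $\mathcal C$. ∎

### 5.2. The Connectivity Axiom

Let $\mathsf{Connected}(R)$ state that $R$ is the edge relation of a connected simple graph. Consider the fixed sentence

$$\xi=\big(\forall x\forall y:R(x,y)\to E(x,y)\big)\wedge\mathsf{Connected}(R).$$

The input consists of a graph $G$, which interprets $E$ as evidence, and a cardinality constraint $|R|=2s$. The model count is the coefficient of $(y-1)^s$ in $Z_G(0,y)$. Theorem 3 gives the following.

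**Corollary 3.** *For evidence from $\mathcal B(\mathcal H)$, this model count is computable in polynomial time if $\mathcal H$ is bounded. Otherwise it is #P-hard, in the sense of Theorem 3.*

With the tree axiom of [1] in place of connectivity, Kirchhoff's theorem handles all evidence for this sentence. So the two axioms differ on every unbounded class.

**Example 1.** Replace $E(x,y)$ by $\bigvee_{|i-j|=1}C_i(x)\wedge C_j(y)$, where unary evidence puts each element in exactly one of $C_1,\dots,C_k$. The cells interact along a path, and the sentence is domain-liftable for each fixed $k$ [2]. By Corollary 1, no algorithm is polynomial in both $k$ and the domain size unless $\#\mathsf P\subseteq\mathsf{FP}$.

### 5.3. Recursive Block Structure

A *$k$-decomposition* of $G$ is a rooted binary tree whose leaves are the vertices of $G$, with the following property. For each node, the set $U$ of leaves below it splits into at most $k$ *cells*, and the vertices of a cell have the same neighbours outside $U$. We always take the coarsest such splitting.

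The least possible $k$ is the *module-width* of $G$ [24]. A clique-width expression with $k$ labels gives a $k$-decomposition. Cographs, which include threshold graphs and complete multipartite graphs, have 1-decompositions.

**Theorem 4.** *Fix $k\ge1$. Given an $n$-vertex graph with a $k$-decomposition, its Tutte polynomial can be computed in time $2^{O(n^{k/(k+1)})}$. Under #ETH it cannot be computed in time $2^{O(n^{k/(k+1)-\varepsilon})}$ for any $\varepsilon>0$. For $k=1$ the lower bound holds on complete multipartite graphs.*

The proof is in Appendix A.

## 6. Discussion

Positive integers $q$ must be excluded from Theorem 3. For a fixed positive integer $q$, only partitions with at most $q$ classes contribute to (2). The algorithm of Appendix A.1 then runs in polynomial time, so threshold graphs are tractable on these curves. In the hardness proof, the assumption on $q$ enters only through $g_m\ne0$.

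Our hardness results concern polynomials in $y$, because Lemma 1 reads information from their exponents. They do not classify evaluation at a single point. For example, we do not know the complexity of computing the single number $T_G(1,2)$ on threshold graphs.

Theorem 3 also leaves open whether $k$ blocks can be handled in time $f(k)\,n^{O(1)}$ for some superpolynomial function $f$. The reductions have polynomials of very high degree, so they say little about instances of practical size.

## 7. Conclusion

We classified all classes of block patterns by the complexity of the Tutte polynomial. Unless $\#\mathsf P\subseteq\mathsf{FP}/\mathrm{poly}$, a bounded number of distinguishable blocks per component is both necessary and sufficient for tractability. The same boundary governs the reliability polynomial, and the connectivity axiom with block-structured evidence and a cardinality constraint. For each fixed module-width we also found the optimal exponent under #ETH.

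## Appendix A. Proof of Theorem 4

### A.1. Upper Bound

At a node with leaf set $U$, describe a subset of $U$ by the vector in $\mathbb N^k$ of its intersection sizes with the cells. The *profile* of a partition of $U$ is the multiset of the vectors of its classes.

Let $\Pi$ be the number of multisets of nonzero vectors in $\mathbb N^k$ whose entries sum to at most $n$ in total. For $0<u\le1$,

$$\log\Pi\le un-\sum_{v\ne0}\log\big(1-e^{-u\|v\|_1}\big)=un+\sum_{j\ge1}\frac{(1-e^{-uj})^{-k}-1}{j}\le un+\sum_{j\ge1}\frac{2^ku^{-k}}{j^2}.$$

The last step uses $(1-e^{-z})^{-1}\le1+1/z$. Taking $u=n^{-1/(k+1)}$ gives $\Pi=2^{O(n^{k/(k+1)})}$.

For each node and profile, store the sum of $y^{\#\text{internal edges}}$ over the partitions with that profile. A partition at a parent arises uniquely from partitions at its two children by merging the pairs of a partial matching between their classes.

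Each cell of the parent is a union of cells of the children. Two cells of different children are joined completely or not at all. So the vector of a merged class, and its number of new internal edges, depend only on the two old vectors.

For each pair of profiles, process the classes of the second one at a time. Each is either left alone or merged with an unmatched class of the first, counted with multiplicity. It suffices to remember the multiset of unmatched classes of the first profile and the multiset of finished classes. This takes time $(n\Pi)^{O(1)}$. At the root, (2) gives $Z_G$.

### A.2. Lower Bound

Let $\Gamma$ be a bipartite graph with $m$ edges. Fix a large multiple $d$ of $k$. Implied constants may depend on $d$ and $k$.

*Step 1: addresses.* Replace a vertex of degree above 3 by a path $v'wv''$, giving two of its edges to $v'$ and the rest to $v''$. This preserves $\mathrm{pm}$. Repeating it, we may assume maximum degree 3 and $\nu=\Theta(m)$ vertices on each side.

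Let $\Delta=\max(3,\lceil\nu^{1/(d-1)}\rceil)$. Give the vertices of each side distinct *addresses* in $[\Delta]^{d-1}\times\{1\}$. Give the edge ends at a vertex distinct addresses by varying the last coordinate. The edges now define a partial injection of $[\Delta]^d$, which we extend to a permutation.

Every permutation of $[\Delta]^d$ is a product of $2d-1$ permutations that each change only one coordinate [17]. To find them, view the permutation as a $\Delta$-regular bipartite multigraph on two copies of $[\Delta]^{d-1}$ and properly colour its edges with $\Delta$ colours. First set the last coordinate to the colour, then route within each colour recursively, and finally correct the last coordinate.

Replace each edge by a path with $2d$ interior vertices, whose addresses follow this routing. The resulting graph $\Gamma'$ has $Q=O(m)$ edges and $\mathrm{pm}(\Gamma')=\mathrm{pm}(\Gamma)$. It has layers $0,\dots,2d+1$, and its two sides, the even and the odd layers, have equal size. The addresses $\alpha(w)$ are distinct within a layer. All edges between two given consecutive layers change at most one coordinate, the same for all of them.

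The *tag* of a vertex records its layer and the values of the at most two coordinates associated with the adjacent pairs of layers. There are $O(\Delta^2)$ tags.

Let $uv$ be an edge, and let $u',v'$ have the same tags as $u,v$. Suppose that

$$\alpha(u')+\alpha(v')=\alpha(u)+\alpha(v),\qquad\|\alpha(u')\|^2+\|\alpha(v')\|^2=\|\alpha(u)\|^2+\|\alpha(v)\|^2. \tag{8}$$

Then $u'=u$ and $v'=v$. Indeed, by the parallelogram law, $\alpha(u')-\alpha(v')$ and $\alpha(u)-\alpha(v)$ have the same norm. By the tags, they agree in the only coordinate where the latter can be nonzero. So they are equal, and the addresses coincide.

*Step 2: vectors.* Give each vertex $w$ of $\Gamma'$ one real item and $\deg(w)-1$ dummy items. The *flag* of an item is 1 for real items in even layers and dummy items in odd layers, and 0 otherwise. An item is now a vector in $\mathbb N^k$. Its $\ell$th entry has the following mixed-radix digits:

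- a leading digit, which is 2 in even layers and 3 in odd layers;
- the flag;
- two tag digits, which are $(\mathrm{tag}(w),0)$ in even layers and $(0,\mathrm{tag}(w))$ in odd layers;
- the number $\|\alpha(w)\|^2$;
- the $\ell$th group of $d/k$ coordinates of $\alpha(w)$.

Choose the radices so that adding two items causes no carry. The place value $K$ of the leading digit then satisfies $\Delta^{d/k}\le K=O(\Delta^{d/k+6})$.

The *capacity* of an edge is the sum of the real items of its ends. Since the sides have equal size, the capacities and the items have the same total.

Entries of items are at least $2K$, and entries of capacities lie in $[5K,6K)$. So a set of items that sums to the capacity of $uv$ consists of one even and one odd item. By (8) they belong to $u$ and $v$, and by the flags they are both real or both dummy.

For each edge add an *anchor*, equal to $(12K,\dots,12K)$ minus its capacity. Let $a_1,\dots,a_{3Q}$ list the items and anchors. Call a $Q$-colouring of this list *balanced* if every colour sums to $(12K,\dots,12K)$. Anchors have entries above $6K$, so each colour of a balanced colouring contains exactly one anchor. As in Lemma 3, the number of balanced colourings is

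$$Q!\cdot\mathrm{pm}(\Gamma)\prod_{w\in V(\Gamma')}(\deg(w)-1)!. \tag{9}$$

*Step 3: graphs.* Let $G_0$ be the disjoint union of $k$ complete multipartite graphs. The $\ell$th has parts $V_{i\ell}$ of sizes $a_{i\ell}$, for $1\le i\le3Q$.

Consider a $Q$-colouring of the vertices in which colour $j$ is used $n_{j\ell}$ times in the $\ell$th graph. Let $\mathrm{sp}$ be the number of pairs of vertices that lie in one part and have different colours. The number of monochromatic edges is

$$\tfrac12\sum_{j,\ell}n_{j\ell}^2-\tfrac12\sum_{i,\ell}a_{i\ell}^2+\mathrm{sp}\;\ge\;e_0+\mathrm{sp},\qquad e_0=\tfrac12kQ(12K)^2-\tfrac12\sum_{i,\ell}a_{i\ell}^2.$$

Equality holds exactly when all $n_{j\ell}=12K$. Each part that is not monochromatic adds at least $K$ to $\mathrm{sp}$. For $k=1$, the coefficient of $y^{e_0}$ in $QZ_{G_0}(Q,y)$ is therefore (9).

For $k>1$ we must also make $V_{i1},\dots,V_{ik}$ agree in colour. Divide the indices $i$ into $O(m/b)$ batches of size at most $b=\lceil m^{1/(3k)}\rceil$. For large $m$ we have $(kb)^2<K$. For a batch $\beta$, let $J_\beta=(k-1)|\beta|$ and define $p_{\beta,s}(y)$ by

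$$\sum_{s=0}^{J_\beta}p_{\beta,s}(y)\,z^s=\prod_{J=0}^{J_\beta-1}\frac{z-y^J}{y^{J_\beta}-y^J}.$$

As a Laurent series in $y$, each $p_{\beta,s}$ has order at least $-(kb)^2$.

Given $\mathbf s=(s_\beta)$ with $0\le s_\beta\le J_\beta$, form $G_{\mathbf s}$ from $G_0$ as follows. For each $i\in\beta$, join the first vertex of $V_{i1}$ to the first $s_\beta$ vertices of each of $V_{i2},\dots,V_{ik}$. Consider

$$\sum_{\mathbf s}\Big(\prod_\beta p_{\beta,s_\beta}(y)\Big)\,QZ_{G_{\mathbf s}}(Q,y). \tag{10}$$

A colouring contributes its monomial in $G_0$ times one factor for each batch.

- Suppose all parts of batch $\beta$ are monochromatic. Let $J$ count the pairs $(i,\ell)$ with $i\in\beta$ and $\ell\ge2$ for which $V_{i\ell}$ and $V_{i1}$ agree. The factor is $\sum_sp_{\beta,s}y^{sJ}$, which is 1 if $J=J_\beta$ and 0 otherwise.
- Otherwise the factor has order greater than $-K$, while the batch adds at least $K$ to $\mathrm{sp}$. Such a colouring contributes only to powers of $y$ above $e_0$.

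So the coefficient of $y^{e_0}$ in (10) is (9).

Each $G_{\mathbf s}$ has a $k$-decomposition. For each $i$, add vertices one at a time: first the newly joined vertices of $V_{i2},\dots,V_{ik}$, then the first vertex of $V_{i1}$, then the remaining vertices of these $k$ parts. Then unite the resulting sets one at a time. At every node, vertices with the same $\ell$ have the same outside neighbours.

*Step 4: running time.* Each graph has

$$n=O(mK)=O\big(m^{1+1/k+7/(d-1)}\big)$$

vertices, and there are $2^{O(m^{1-1/(3k)}\log m)}$ graphs. Suppose the Tutte polynomial could be computed in time $2^{O(n^{k/(k+1)-\varepsilon})}$. For sufficiently large $d$, we would obtain $\mathrm{pm}(\Gamma)$ in time $2^{O(m^{1-\eta})}$ for some $\eta>0$. Under #ETH this contradicts Theorem 1. ∎
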